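# Bandit Optimal Transport from First Principles, a Short Proof of the Trajectorial Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croissant (2026) extended the trajectorial regret bound of linear bandits to the Kantorovich transport problem. That proof combines Fourier analysis of measures, duality and convergence rates for entropic transport, and self-normalised concentration in Hilbert spaces. We give a short, self-contained proof from a one-dimensional Gaussian integral, an averaging over cubes and a telescoping determinant. It keeps the original hypotheses and applies to every sequence of plans satisfying the optimism inequality. The statement needs two repairs, and we show that both are necessary. The original optimism step has no admissible minimiser, and the printed leading constant requires a normalisation. Our bound holds for all parameter values, and gives the printed inequality verbatim under that normalisation.

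## 1 Introduction

In a stochastic linear bandit, an agent minimises an unknown linear cost while seeing only noisy values of the actions it tries. An optimistic agent maintains a confidence set for the cost and plays the action whose most favourable plausible cost is smallest (Dani et al., 2008; Abbasi-Yadkori et al., 2011). When actions and costs share a Hilbert space, its regret is governed by the log-determinant of the Gram matrix of the actions played (Abbasi-Yadkori, 2012). Such bounds are called *trajectorial*.

In Bandit Optimal Transport (BOT), the actions are couplings of two measures and the cost is a function. For this setting, Croissant (2026) proposed an entropy-penalised optimistic algorithm, `EntUCB`. The main result there, Theorem 4.1, bounds its regret with probability $1-\delta$ by

$$
\mathscr R_T\le 2\bar C_{\mathfrak m}\beta_T\sqrt{T\,\Gamma_T(2\lambda\bar C_{\mathfrak m})}
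+\frac{\kappa\eta}{1-\eta}\Big(T^{1-\eta}\log T+\frac{\eta}{2^\eta}\log 6\Big)
+\sigma\sqrt{2T\log\frac2\delta}. \tag{1}
$$

Here $\Gamma_T$ is the log-determinant and $\beta_T$ is the confidence width. All notation is defined in Sections 2 and 3.

We know of no proof other than the original, which has four layers. Plans are embedded in a frequency domain. Their densities are bounded through the dual of entropic transport. The bias of the penalty is taken from Carlier et al. (2023). Finally, the confidence sets come from Abbasi-Yadkori (2012), whose argument uses Gaussian measures on Hilbert spaces. This last layer can be lightened by finite-dimensional projections and a limit (Whitehouse et al., 2023), or by a $t$-dimensional Gaussian mixture (Flynn and Reeb, 2025). This leaves a natural question:

> *how much of this apparatus does the regret bound actually need?*

### 1.1 Contributions

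It needs very little. Apart from linear algebra and basic integration, our proof uses only Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**1)** We prove the trajectorial bound (Theorem 4.1) with no Fourier transform, no optimal plan, no dual potential and no Gaussian integral in dimension above one. Appendix A contains the whole proof, including concentration and approximation.

**2)** We make precise the sense in which (1) holds. The objective of `EntUCB` is unbounded below, so a literal reading of (1) is empty after the first round (Proposition 3.2). We therefore treat a non-empty class of runs defined by the optimism inequality alone. For this class, (1) holds verbatim under a normalisation. For a bounded cost, the normalisation only asks that the *a priori* bound $\bar C$ be chosen large enough. Without it our general bound still holds, whereas (1) can fail (Proposition 5.2).

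**3)** We give a well-posed version of the algorithm with sub-linear regret (Corollary 5.1).

The optimistic template and the individual devices have precedents, which we credit where they are used. Our contribution is the short route through them, together with the repairs.

### 1.2 Organisation

Section 2 fixes the setting and Section 3 the algorithms. Section 4 states the main theorem, and Section 5 discusses worst-case regret. The main theorem is proved in Appendix A. Appendices B and C prove the complementary statements, on which that proof does not depend.

## 2 Preliminaries

### 2.1 The optimal transport problem

Let $\mu$ and $\nu$ be probability measures on two Euclidean spaces with product $\mathbb R^d$. Let $\mathfrak m:=\mu\otimes\nu$, and let $\Pi(\mu,\nu)$ be the set of their couplings, or *plans*. Write $\langle c|\pi\rangle:=\int c\,\mathrm d\pi$ and

$$
\Psi^\varepsilon(c,\pi):=\langle c|\pi\rangle+\varepsilon\mathscr H(\pi|\mathfrak m),
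$$

where $\mathscr H(\pi|\mathfrak m)\in[0,+\infty]$ is the relative entropy. The Kantorovich value of the true cost $c^*$ is $\mathsf K:=\inf_{\pi\in\Pi(\mu,\nu)}\langle c^*|\pi\rangle$. Infima range over arguments for which the integral is defined. We take $\mathsf K$ finite, as the definition of regret requires.

### 2.2 The bandit optimal transport (BOT) problem

Fix a filtration $(\mathcal F_t)_{t\ge0}$. In round $t$, the agent picks an $\mathcal F_{t-1}$-measurable plan $\pi_t$ and observes $C_t=\langle c^*|\pi_t\rangle+\xi_t$, where $\xi_t$ is $\mathcal F_t$-measurable. Its regret is

$$
\mathscr R_T:=\sum_{t=1}^T(C_t-\mathsf K)=\sum_{t=1}^T(g_t+\xi_t),\qquad g_t:=\langle c^*|\pi_t\rangle-\mathsf K\ge0 .
$$

Let $\varrho$ be Lebesgue measure. Let $\mathcal H$ be the real space $L^2(\mathbb R^d;\varrho)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The following hypotheses are those of Croissant (2026, Thm. 4.1), and are in force throughout.

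**Assumption 2.1.** The cost $c^*\in\mathcal H$ is continuous, and is $\alpha$-Hölder on $\operatorname{supp}\mu\times\operatorname{supp}\nu$ for some $\alpha\in(0,1]$. We write $L$ for its Hölder constant in the maximum norm.

**Assumption 2.2.** The agent knows a bound $\bar C\ge\|c^*\|$. For some $\sigma>0$, we have $\mathbb E[e^{u\xi_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2}$ for all $t$ and all $u\in\mathbb R$.

**Assumption 2.3.** The measure $\mathfrak m$ has a Lebesgue density $p_{\mathfrak m}\in\mathcal H$. We set $B_{\mathfrak m}:=\|p_{\mathfrak m}\|$ and $\bar C_{\mathfrak m}:=B_{\mathfrak m}\bar C$.

## 3 Algorithmic Design

Fix $\delta,\eta\in(0,1)$ and $\lambda>0$, and let $\varepsilon_t:=\eta t^{-\eta}$.

### 3.1 Representation of actions by densities

If $\pi_t$ has a density $p_t\in\mathcal H$, then $\langle c|\pi_t\rangle=\langle c,p_t\rangle$ is already an inner product. Croissant (2026) works with the Fourier transform of $p_t$. Since that transform is unitary, omitting it changes neither the Gram matrices nor the decisions.

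### 3.2 Estimation of the cost function

Let $A$ be a bounded, self-adjoint, positive operator on $\mathcal H$ with bounded inverse. It is the regulariser denoted $\mathrm D\Lambda$ in the original. Write $\|c\|_V^2:=\langle c,Vc\rangle$ and $M_tc:=(\langle c,p_s\rangle)_{s\le t}\in\mathbb R^t$. For $t\ge0$, define

$$
\begin{aligned}
V_t^\lambda&:=\lambda A+M_t^*M_t, &\hat c_t&:=(V_t^\lambda)^{-1}\textstyle\sum_{s\le t}C_sp_s,\\
\Gamma_t(\lambda)&:=\log\det\big(\mathrm{Id}+\lambda^{-1}M_tA^{-1}M_t^*\big), &\beta_t&:=\sigma\sqrt{\Gamma_t(\lambda)+2\log(2/\delta)}+\bar C\sqrt{\lambda\|A\|_{\rm op}},
\end{aligned}
$$

with $\Gamma_0=0$. The confidence set is

$$
\mathcal E_t:=\{c\in\mathcal H:\|c-\hat c_t\|_{V_t^\lambda}\le\beta_t\}.
$$

For $A=\mathrm{Id}$, the width $\beta_t$ is exactly the original one. For general $A$, the original formula adds operators acting on different spaces, so we use the standard form above.

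### 3.3 Entropy-regularised optimism

For $h$ an integer power of $2$, tile $\mathbb R^d$ by the half-open dyadic cubes of side $h$. Let $\mathcal B_h$ be the set of *block plans*, those whose density with respect to $\mathfrak m$ is constant on each cube. Let $S(h)$ be the smaller of the Shannon entropies of $\mu$ and $\nu$ on their own dyadic grids of side $h$. Refining the grids can only increase $S$.

Let $h_t$ be the largest power of $2$ with $h_t^\alpha\le\varepsilon_t$, and set

$$
\kappa:=\sup_{t\ge2}\frac{L+S(h_t)}{\log t}. \tag{2}
$$

This makes explicit the original constant $d_{\mathscr H}/\alpha+o(1)$, where $d_{\mathscr H}$ is the smaller of the upper Rényi dimensions of $\mu$ and $\nu$. Indeed, the ratio in (2) is at most $\eta d_{\mathscr H}/\alpha+o(1)$, so $\kappa$ is finite whenever the original constant is (Appendix B.1). We assume $\kappa<\infty$, since the bounds are void otherwise.

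The optimistic index of a plan is

$$
J_t(\pi):=\inf_{c\in\mathcal E_{t-1}}\Psi^{\varepsilon_t}(c,\pi).
$$

**Definition 3.1.** A predictable sequence of plans with densities $p_t\in\mathcal H$ is an *optimistic run* if $\pi_1=\mathfrak m$ and, for all $t\ge2$,

$$
J_t(\pi_t)\le\inf_{\pi\in\mathcal B_{h_t}}\Psi^{\varepsilon_t}(c^*,\pi)\qquad\text{whenever }c^*\in\mathcal E_{t-1}. \tag{3}
$$

Inequality (3) holds as soon as $\pi_t$ minimises $J_t$ over a set containing $\mathcal B_{h_t}$. It is weaker than the optimism inequality of the original proof, which has $\Pi(\mu,\nu)$ in place of $\mathcal B_{h_t}$.

### 3.4 Algorithm

`EntUCB` plays $\pi_1=\mathfrak m$ and then minimises $J_t$ over all of $\Pi(\mu,\nu)$. Its estimator needs $p_t\in\mathcal H$, so any run of it would be an optimistic run. However, the entropy does not confine the minimisation to $\mathcal H$.

**Proposition 3.2.** *For every $t\ge2$ and every history, the infimum of $J_t$ over plans with a density in $\mathcal H$ is $-\infty$. If $\pi_t$ follows a minimising sequence, then $\Gamma_T(\lambda')\to+\infty$ for all $T\ge t$ and $\lambda'>0$.*

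*Proof.* See Appendix B.2. ∎

Read literally, `EntUCB` is therefore either undefined in round 2, or plays a plan for which the right-hand side of (1) is infinite. The original argument relies on the claim that entropic minimisers satisfy $\mathrm d\pi/\mathrm d\mathfrak m\le1$ (Croissant, 2026, App. C.2). The only probability measure with this property is $\mathfrak m$.

Optimistic runs do exist. By Proposition 3.2, one can always play a plan whose index is below a given lower bound on $\mathsf K$. For bounded supports, the following choice is more useful.

> **Algorithm 1** (`Block EntUCB`)
> 1. Play $\pi_1=\mathfrak m$ and observe $C_1$.
> 2. For $t\ge2$, compute $\mathcal E_{t-1}$, play $\pi_t\in\operatorname{argmin}_{\mathcal B_{h_t}}J_t$, and observe $C_t$.

In this case $\mathcal B_{h_t}$ is a compact finite-dimensional polytope of densities in $\mathcal H$, on which $J_t$ is continuous. The minimum is thus attained, and we break ties lexicographically.

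## 4 Trajectorial Regret Bounds

Let $\Delta_T:=\max_{t\le T}g_t$ be the largest gap incurred. It is at most the oscillation of $c^*$ on $\operatorname{supp}\mathfrak m$. The four terms below account for estimation, the entropic penalty, the noise and the forced first action.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, let $\delta,\eta\in(0,1)$, $\lambda>0$ and $T\ge1$. For any optimistic run, with probability at least $1-\delta$, for all $b\ge1$,*

$$
\mathscr R_T\le\sqrt{(4b\beta_T^2+\Delta_T^2)\,T\,\Gamma_T(b\lambda)}
+\frac{\kappa\eta}{1-\eta}T^{1-\eta}\log T
+\sigma\sqrt{2T\log\frac2\delta}
+(\Delta_T-2\bar C_{\mathfrak m})_+ . \tag{4}
$$

*On the same event, inequality (1) holds verbatim whenever*

$$
\bar C_{\mathfrak m}\ge3,\qquad\beta_T^2\ge3,\qquad\Delta_T\le2\bar C_{\mathfrak m}. \tag{5}
$$

*Proof.* A scalar Gaussian integral shows that the sets $\mathcal E_t$ contain $c^*$. Averaging over cubes bounds the right-hand side of (3). The confidence widths then sum to the log-determinant. Appendix A gives every step. ∎

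Suppose $c^*$ is bounded on $\operatorname{supp}\mathfrak m$, as it is for compact supports. Then every sufficiently large choice of the upper bound $\bar C$ ensures (5) for all $T$.

Conditions of this kind are implicit in the original proof. Its Lemma D.1 caps the error of each round at $2\bar C_{\mathfrak m}$, using the density claim discussed above. It also factors $\beta_t$ out of a minimum, which requires $\beta_t\ge1$. Inequality (4) needs no such condition.

## 5 Worst-case Regret

The trajectorial bound has non-trivial consequences for Algorithm 1.

**Corollary 5.1.** *Suppose that $\mu$ and $\nu$ have bounded supports and that $p_{\mathfrak m}$ is bounded. With $\eta=\alpha/(2\alpha+2d)$, Algorithm 1 satisfies $\mathscr R_T=\tilde{\mathcal O}(T^{1-\eta})$ with probability at least $1-\delta$, where $\tilde{\mathcal O}$ hides logarithmic factors.*

*Proof.* See Appendix C.1. ∎

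The next result limits what any proof can deliver.

**Proposition 5.2.** *Let $\mu=\nu$ be uniform on $[0,1]$, and let the noise be i.i.d. standard Gaussian. Let $k$ be a large integer and $T=\lfloor k^{3/2}/4\rfloor$. There are costs $c_1,\dots,c_k$ satisfying Assumption 2.1 with $\alpha=1/8$ and $L\le2$, such that every algorithm suffers $\mathscr R_T\ge k^{5/4}/20$ with probability at least $1/2$ on one of them. They can be chosen to satisfy either one of the following:*

*(a) $\|c_j\|\le3k^{-5/4}$ for all $j$;*

*(b) $\|c_j\|\le3$ and $\sum_{i>n}\langle c_j,\phi_i\rangle^2\le n^{-2}\|c_j\|^2$ for all $j$ and $n\ge1$, in a common orthonormal basis $(\phi_i)$.*

*Proof.* See Appendix C.2. ∎

Case (a) shows that a restriction such as (5) is necessary. For Algorithm 1 with $\bar C=3k^{-5/4}$, the right-hand side of (1) is only $\mathcal O(k\log k)$, as we check in Appendix C.2.

Case (b) explains why we do not reprove the companion worst-case bound of Croissant (2026, Thm. 5.3), which relies on the same density claim. With decay exponent $q=2$, that bound is $\tilde{\mathcal O}(T^{3/4})$ uniformly in the basis. Here every algorithm suffers regret at least of order $T^{5/6}$.

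## 6 Conclusion

The trajectorial bound for BOT follows from comparing the played plan with a block plan and tracking the least-squares loss one round at a time. The entropy enters only through its sign and its value on block plans, and square-integrability has to be imposed on the actions directly. We have not tried to optimise the exponent in Corollary 5.1, and we leave open the minimax rate over Hölder costs.

## References

- Abbasi-Yadkori, Y. *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta, 2012.
- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Carlier, G., Duval, V., Peyré, G., and Schmitzer, B. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.
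- Carlier, G., Pegon, P., and Tamanini, L. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023. arXiv:2206.03347.
- Croissant, L. Linear bandits beyond inner product spaces, the case of bandit optimal transport. *ICML*, 2026. Numbering follows the corrected version, arXiv:2502.07397.
- Dani, V., Hayes, T. P., and Kakade, S. M. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Flynn, H. and Reeb, D. Tighter confidence bounds for sequential kernel regression. *AISTATS*, 2025. arXiv:2403.12732.
- Flynn, H., Reeb, D., Kandemir, M., and Peters, J. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. *NeurIPS*, 2023. arXiv:2309.14298.
- Kirschner, J., Krause, A., Meziu, M., and Mutný, M. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
- Kleinberg, R. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
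- Whitehouse, J., Wu, Z. S., and Ramdas, A. On the sublinear regret of GP-UCB. *NeurIPS*, 2023. arXiv:2307.07539.
- Zhdanov, F. and Kalnishkan, Y. An identity for kernel ridge regression. arXiv:1112.1390, 2011.

## Appendix A. Regret Bounds

### A.1 Technical lemmata

Let $w_t(\lambda):=\|p_t\|_{(V_{t-1}^\lambda)^{-1}}>0$. We first recall the usual telescoping identity (Dani et al., 2008). For every $\lambda>0$,

$$
\Gamma_T(\lambda)=\sum_{t=1}^T\log\big(1+w_t(\lambda)^2\big). \tag{6}
$$

To see it, put $v_t:=(\lambda A)^{-1/2}p_t$ and work in the span of $v_1,\dots,v_T$. Their Gram matrix has the same non-zero eigenvalues as $\sum_tv_tv_t^\top$, so $\Gamma_T(\lambda)=\log\det(\mathrm{Id}+\sum_tv_tv_t^\top)$. Now apply $\det(W+vv^\top)=(1+v^\top W^{-1}v)\det W$ once for each $t$. In particular, $\beta_t$ is non-decreasing.

The first lemma is the coverage statement of Abbasi-Yadkori (2012). Our proof joins sequential mixing (Flynn et al., 2023; Kirschner et al., 2025) to a one-step form of the ridge-loss identity of Zhdanov and Kalnishkan (2011).

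**Lemma A.1.** *With probability at least $1-\delta/2$, we have $c^*\in\mathcal E_t$ for all $t\ge0$.*

*Proof.* Completing the square gives

$$
\mathcal L_t(c):=\lambda\|c\|_A^2+\sum_{s\le t}(C_s-\langle c,p_s\rangle)^2=\min\mathcal L_t+\|c-\hat c_t\|^2_{V_t^\lambda}.
$$

We must therefore show that $Z_t:=\mathcal L_t(c^*)-\min\mathcal L_t$ stays below $\beta_t^2$.

Fix $t\ge1$. Let $w:=w_t(\lambda)$ and $a:=\langle\hat c_{t-1}-c^*,p_t\rangle$, both of which are $\mathcal F_{t-1}$-measurable. On the hyperplane $\{c:\langle c-c^*,p_t\rangle=u\}$, the newest term of $\mathcal L_t$ equals $(\xi_t-u)^2$. By Cauchy–Schwarz and its equality case, the minimum of $\mathcal L_{t-1}$ on this hyperplane is $\min\mathcal L_{t-1}+(u-a)^2/w^2$. Since $\mathcal L_t(c^*)=\mathcal L_{t-1}(c^*)+\xi_t^2$, we get

$$
Z_t-Z_{t-1}=\max_{u\in\mathbb R}q(u),\qquad q(u):=2u\xi_t-u^2-\frac{(u-a)^2}{w^2}.
$$

The quadratic $q$ has leading coefficient $-(1+w^{-2})$. Integrating $e^{q(u)/(2\sigma^2)}$ against $\mathrm du/(\sigma w\sqrt{2\pi})$ therefore yields

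$$
\frac{e^{(Z_t-Z_{t-1})/(2\sigma^2)}}{\sqrt{1+w^2}}
=\int_{\mathbb R}\exp\Big(\frac{u\xi_t}{\sigma^2}-\frac{u^2}{2\sigma^2}\Big)\,\mathcal N(a,\sigma^2w^2)(\mathrm du).
$$

By Tonelli's theorem and Assumption 2.2, the right-hand side has conditional mean at most $1$ given $\mathcal F_{t-1}$. In view of (6),

$$
\exp\Big(\frac{Z_t-Z_0}{2\sigma^2}-\frac{\Gamma_t(\lambda)}2\Big)
$$

is a non-negative supermartingale started at $1$. By Ville's inequality, with probability at least $1-\delta/2$, for all $t$,

$$
Z_t\le Z_0+\sigma^2\big(\Gamma_t(\lambda)+2\log(2/\delta)\big).
$$

This is at most $\beta_t^2$, because $Z_0=\lambda\|c^*\|_A^2\le\lambda\|A\|_{\rm op}\bar C^2$. ∎

The second lemma is the block approximation of Carlier et al. (2017), estimated as in Carlier et al. (2023, Prop. 3.1). It is the only fact about transport that we need.

**Lemma A.2.** *For all $\varepsilon>0$ and dyadic $h$,*

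$$
\inf_{\pi\in\mathcal B_h}\Psi^\varepsilon(c^*,\pi)\le\mathsf K+Lh^\alpha+\varepsilon S(h).
$$

*Proof.* Given a plan $\pi$ of finite cost, set $\pi':=\sum_Q\pi(Q)\,\mathfrak m(\cdot\mid Q)$. The sum is over the cubes $Q=Q_1\times Q_2$ of side $h$ with $\pi(Q)>0$, and these have $\mathfrak m(Q)>0$. The first marginal of $\pi'$ is $\sum_{Q_1}\mu(Q_1)\mu(\cdot\mid Q_1)=\mu$, and likewise the second is $\nu$. Hence $\pi'\in\mathcal B_h$.

Both plans live on $\operatorname{supp}\mathfrak m$ and give each cube the same mass, so their costs differ by at most $Lh^\alpha$. On $Q$,

$$
\frac{\mathrm d\pi'}{\mathrm d\mathfrak m}=\frac{\pi(Q)}{\mu(Q_1)\nu(Q_2)}\le\min\Big\{\frac1{\mu(Q_1)},\frac1{\nu(Q_2)}\Big\}.
$$

Integrating the logarithm against $\pi'$ gives $\mathscr H(\pi'|\mathfrak m)\le S(h)$. It remains to take the infimum over $\pi$. ∎

### A.2 Trajectorial regret bounds for BOT

*Proof of Theorem 4.1.* Assumption 2.2 gives $\mathbb E\,e^{u\sum_{t\le T}\xi_t}\le e^{T\sigma^2u^2/2}$. By Markov's inequality, $\sum_{t\le T}\xi_t\le\sigma\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$. We work on the intersection of this event with that of Lemma A.1, and bound $\sum_tg_t$.

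**One round.** Let $2\le t\le T$. Since $c^*\in\mathcal E_{t-1}$, every $c\in\mathcal E_{t-1}$ satisfies $\langle c^*-c,p_t\rangle\le2\beta_Tw_t(\lambda)$. Using $\mathscr H\ge0$, then (3) and Lemma A.2,

$$
\langle c^*|\pi_t\rangle-2\beta_Tw_t(\lambda)\le J_t(\pi_t)\le\mathsf K+r_t,\qquad r_t:=\varepsilon_t\big(L+S(h_T)\big).
$$

Thus $g_t\le2\beta_Tw_t(\lambda)+r_t$. The same holds for $t=1$ with $r_1:=(\Delta_T-2\bar C_{\mathfrak m})_+$. Indeed, $w_1(\lambda)\ge B_{\mathfrak m}/\sqrt{\lambda\|A\|_{\rm op}}$, so $\beta_Tw_1(\lambda)\ge\bar C_{\mathfrak m}$.

Let $x_t:=w_t(b\lambda)^2$. As $b\ge1$, we have $V_{t-1}^{b\lambda}\preceq bV_{t-1}^\lambda$, and hence $w_t(\lambda)^2\le bx_t$. Also $g_t\le\Delta_T$ and $r_t\ge0$. Bounding a minimum by the average with weights $\frac{x_t}{1+x_t}$ and $\frac1{1+x_t}$,

$$
(g_t-r_t)_+^2\le\min\{\Delta_T^2,\,4b\beta_T^2x_t\}\le(\Delta_T^2+4b\beta_T^2)\frac{x_t}{1+x_t}\le(\Delta_T^2+4b\beta_T^2)\log(1+x_t).
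$$

**Summation.** By Cauchy–Schwarz and (6),

$$
\sum_{t=1}^T(g_t-r_t)\le\sqrt{(4b\beta_T^2+\Delta_T^2)\,T\,\Gamma_T(b\lambda)}.
$$

By (2),

$$
\sum_{t=2}^Tr_t\le\kappa\eta\log T\sum_{t=2}^Tt^{-\eta}\le\frac{\kappa\eta}{1-\eta}T^{1-\eta}\log T .
$$

Adding $r_1$ and the noise proves (4).

**The printed form.** Under (5) we have $r_1=0$. Taking $b=2\bar C_{\mathfrak m}$,

$$
4b\beta_T^2+\Delta_T^2\le4\bar C_{\mathfrak m}^2\beta_T^2\Big(\frac2{\bar C_{\mathfrak m}}+\frac1{\beta_T^2}\Big)\le(2\bar C_{\mathfrak m}\beta_T)^2 .
$$

So (4) implies (1), even without its $\log6$ term. ∎

## Appendix B. Complements to Algorithmic Design

### B.1 The constant $\kappa$

Let $H_h(\mu)$ be the infimum of the entropies of $\mu$ over countable Borel partitions of its support into sets of diameter at most $h$. The upper Rényi dimension of $\mu$ is $\limsup_{h\downarrow0}H_h(\mu)/\log(1/h)$.

A set of diameter at most $h$ meets at most $2^d$ grid cubes of side $h$. The chain rule for entropy then gives

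$$
S(h)\le\min\{H_h(\mu),H_h(\nu)\}+d\log2 .
$$

Since $\log(1/h_t)=(\eta/\alpha)\log t+\mathcal O(1)$, the ratio in (2) has upper limit at most $\eta d_{\mathscr H}/\alpha$. By monotonicity of $S$, it follows that $\kappa<\infty$ when $d_{\mathscr H}<\infty$. At horizon $T$ our proof uses only the $T$-th ratio, so it also recovers the original asymptotic constant.

Our $\kappa$ depends on $L$ and $\eta$ as well as on $(\mu,\nu,\alpha)$. So does the $o(1)$ in the original constant, and some such dependence is unavoidable. For $T=1$ and fixed $\kappa$, the right-hand side of (1) vanishes as $\sigma=\lambda=\eta\to0$, whereas $g_1$ does not change.

### B.2 Unboundedness of the index

*Proof of Proposition 3.2.* The marginals are atomless, so we may split their spaces into Borel sets $U_i$ and $W_i$ of mass $1/k$, indexed by $i\in\mathbb Z/k\mathbb Z$. The $k$ sets $\bigcup_iU_i\times W_{i+j}$ partition $\mathbb R^d$. One of them, say $G_k$, thus satisfies $\int_{G_k}p_{\mathfrak m}^2\,\mathrm d\varrho\ge B_{\mathfrak m}^2/k$. Then $f_k:=kp_{\mathfrak m}\mathbf 1_{G_k}\in\mathcal H$ is the density of a plan with entropy $\log k$, and $\|f_k\|\ge B_{\mathfrak m}\sqrt k$.

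The finite measure $\hat c_{t-1}^{\,2}\mathbf 1_{\{p_{\mathfrak m}>0\}}\varrho$ is absolutely continuous with respect to $\mathfrak m$, and $\mathfrak m(G_k)=1/k\to0$. By Cauchy–Schwarz, $\langle\hat c_{t-1},f_k\rangle=o(\|f_k\|)$. Writing $V=V_{t-1}^\lambda$, the index of this plan is

$$
\langle\hat c_{t-1},f_k\rangle-\beta_{t-1}\|f_k\|_{V^{-1}}+\varepsilon_t\log k
\le\big(o(1)-\beta_{t-1}\|V\|_{\rm op}^{-1/2}\big)\|f_k\|+\varepsilon_t\log k,
$$

which tends to $-\infty$.

Finally, $J_t(\pi_t)\ge-\|p_t\|\sup_{c\in\mathcal E_{t-1}}\|c\|$, so $\|p_t\|\to\infty$ along any minimising sequence. We conclude with $\Gamma_T(\lambda')\ge\log\big(1+\|p_t\|^2/(\lambda'\|A\|_{\rm op})\big)$. ∎

## Appendix C. Worst-case Regret

### C.1 Upper bound

*Proof of Corollary 5.1.* Let $n=\mathcal O(T^{\eta d/\alpha})$ be the number of cubes $Q$ of side $h_T$ with $\mathfrak m(Q)>0$. The grids are nested, so $p_1,\dots,p_T$ lie in the span of the $n$ functions $p_{\mathfrak m}\mathbf 1_Q$. Since $\pi_t(Q)^2\le\mu(Q_1)\nu(Q_2)=\mathfrak m(Q)$,

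$$
\|p_t\|^2\le\|p_{\mathfrak m}\|_\infty\sum_Q\frac{\pi_t(Q)^2}{\mathfrak m(Q)}\le n\|p_{\mathfrak m}\|_\infty . \tag{7}
$$

Thus $M_TA^{-1}M_T^*$ has rank at most $n$ and trace $\mathcal O(nT)$. Concavity of the logarithm gives $\Gamma_T(\lambda)=\mathcal O(n\log T)$. As $\Delta_T$ is bounded, (4) with $b=1$ yields $\mathscr R_T=\tilde{\mathcal O}(n\sqrt T+T^{1-\eta})$. The stated $\eta$ balances the two terms. ∎

### C.2 Lower bound

We use the change of measure of Auer et al. (2002), with hidden bumps as in Kleinberg (2004).

*Proof of Proposition 5.2.* Fix a continuous $\chi$ with $\mathbf 1_{[0,1]^2}\le\chi\le\mathbf 1_{[-1,2]^2}$. Let $\tau:=k^{-1/4}$ and $\theta\in\{0,1\}$. For $1\le j\le k$, put

$$
\psi_j(x,y):=\big(1-k^2\operatorname{dist}(y-x-j/k,\mathbb Z)\big)_+,\qquad c_j:=\chi\,(\theta-\tau\psi_j).
$$

The $\psi_j$ have disjoint supports, take values in $[0,1]$, and are $2k^2$-Lipschitz. Since $\tau\min\{1,2k^2r\}\le2r^{1/8}$ for $r\ge0$, the Hölder condition holds. Moreover,

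$$
\|c_j-\theta\chi\|^2\le\tau^2\int_{[-1,2]^2}\psi_j^2\,\mathrm d\varrho=6k^{-5/2}.
$$

For $\theta=0$, this gives (a).

For $\theta=1$, we have $1-\tau\le\|c_j\|\le3$. Orthonormalise $\chi,\chi\psi_1,\dots,\chi\psi_k$ in this order and complete to a basis. The tail in (b) vanishes for $n>k$. For $1\le n\le k$ and $k$ large, it is at most $6k^{-5/2}\le n^{-2}\|c_j\|^2$. This gives (b).

The plan $y=x+j/k \bmod 1$ is optimal for $c_j$ and has cost $\theta-\tau$. Under $c_j$, therefore,

$$
\mathscr R_T=\tau(T-N_j)+\sum_{t\le T}\xi_t,\qquad N_j:=\sum_{t\le T}\langle\psi_j|\pi_t\rangle .
$$

Let $\mathbb P_j$ be the law of the history under $c_j$, and $\mathbb P_0$ its law under the cost $\theta\chi$. Since $\sum_jN_j\le T$, some $j$ has $\mathbb E_0N_j\le T/k$. For this $j$, the chain rule for relative entropy gives

$$
\mathscr H(\mathbb P_0|\mathbb P_j)=\frac{\tau^2}2\,\mathbb E_0\sum_{t\le T}\langle\psi_j|\pi_t\rangle^2\le\frac{\tau^2T}{2k}\le\frac18 .
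$$

The inequalities of Markov and Pinsker yield $\mathbb P_j(N_j\ge T/2)\le2/k+1/4$. Also, $\mathbb P_j(\sum_t\xi_t\le-\tau T/4)\le e^{-\tau^2T/32}$, which tends to $0$. For large $k$, we thus have $\mathscr R_T\ge\tau T/4\ge k^{5/4}/20$ with probability at least $1/2$. ∎

It remains to evaluate (1) in case (a). Run Algorithm 1 with $A=\mathrm{Id}$, $\lambda=\sigma=1$, $\eta=1/2$, $\delta=1/4$ and $\bar C=\bar C_{\mathfrak m}=3k^{-5/4}$. By (7), $\|p_t\|^2=\mathcal O(T^8)$. Hence $\Gamma_T(1)$, $\Gamma_T(2\bar C_{\mathfrak m})$ and $\beta_T^2$ are all $\mathcal O(T\log k)$.

The first term of (1) is then $\mathcal O(k^{-5/4}T^{3/2}\log k)=\mathcal O(k\log k)$. The other two are $\mathcal O(k^{3/4}\log k)$, for any $\kappa$ determined by $(\mu,\nu,\alpha,\eta)$ and the bound $L\le2$. For large $k$, inequality (1) therefore fails with probability at least $1/2>\delta$, so condition (5) cannot simply be dropped.
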